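# Output-Sensitive Heuristic Search Value Iteration for Goal-POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Goal-POMDP asks for the least expected total cost of reaching a target under partial observation, when costs are positive and the target is reachable from every state. Horák, Bošanský and Chatterjee proved that their Goal-HSVI algorithm finds an $\epsilon$-approximation if its trials are cut off at a depth of order $1/\epsilon$. Under the same assumptions, we bound the number of Bellman backups by the size of the smallest approximate representation of the optimal value function. We prove three results. (1) Goal-HSVI can need $\Omega(\epsilon^{-n/24})$ backups on a fixed model with $n$ non-target states whose value function has two $\alpha$-vectors. (2) For fixed $n$, a first algorithm needs a number of backups that is, up to logarithmic factors, polynomial in the horizon and in the fewest $\alpha$-vectors that approximate the value function. (3) For every fixed model, a second algorithm searches only to depth $O(\log\log(1/\epsilon))$. Its number of backups is at most a polylogarithmic factor times the fewest vectors and points that enclose the value function at all beliefs with precision $\Theta(\epsilon/\log(1/\epsilon))$. The degree of that factor depends on the model.

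## 1 Introduction

**Goal-POMDPs.** Many planning tasks end when a target is reached, and every step before that has a cost. If the state is hidden, such a task is a partially observable Markov decision process (POMDP) without discounting or a prescribed horizon, called a Goal-POMDP.

**Point-based methods.** Heuristic search value iteration (HSVI) [Smith and Simmons, 2004] encloses the optimal cost $V^*$ between an upper bound made of $\alpha$-vectors and a lower bound made of belief points. Each Bellman backup adds one vector and one point. We ask whether few backups suffice whenever few vectors and points suffice to describe $V^*$ approximately. The difficulty is that this description is unknown, and the functions met on the way to $V^*$ need not be simple.

**Previous results.** Chatterjee et al. [2016] approximated the optimal cost through finite-horizon problems. Horák et al. [2018, Theorem 1] proved that Goal-HSVI terminates with an $\epsilon$-approximation. Their argument limits the work by the number of histories above the cutoff, which is exponential in $1/\epsilon$. Tomášek et al. [2021] extended the depth-limited approach to games.

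Polynomial dependence on $1/\epsilon$ can be obtained by discretizing beliefs [Lovejoy, 1991]. A recent finite-horizon bound of this kind is proportional to $\epsilon^{-(|\mathcal S|-1)}$ [Asadi et al., 2025, Lemma 11]. The closest instance-dependent guarantees we know concern discounted POMDPs and use covering numbers of reachable beliefs [Hsu et al., 2007; Zhang et al., 2014]. These numbers can be large when $V^*$ is simple. The linear support and witness algorithms [Cheng, 1988; Kaelbling et al., 1998] adapt to representation size, but to that of the functions in a single step of value iteration.

Near-minimal approximation of convex sets was studied by Clarkson [1993], Diakonikolas and Yannakakis [2008], and Daskalakis et al. [2013]. There the set is given explicitly or by an optimization routine. Here the routine must itself be built from the approximation under construction.

**Our contributions.** Scale the costs so that the least one is $1$. Let $n$ be the number of non-target states, $H$ the maximum of $V^*$ (the *horizon*), and $\xi=\min\{1,\epsilon/V^*(b_0)\}$ the required relative precision. We keep the assumptions of Horák et al. and change the algorithm.

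1. A change is necessary. Backups at reachable beliefs can need $\Omega(\epsilon^{-n/24})$ steps on a model where our algorithms need polylogarithmically many (Proposition 1).
2. Suppose that $K_\Gamma(\xi)$ vectors approximate $V^*$ with relative error $\xi$. For fixed $n$, our first algorithm uses $O(K_\Gamma(\xi)^{\lfloor n/2\rfloor}H^{n+1})$ backups, up to logarithmic factors (Theorem 1).
3. Suppose that $K(\rho)$ vectors and points enclose $V^*$ with relative gap $\rho$. Our second algorithm ends after $(2+\log_2(1/\xi))K(\rho)$ trials, where $\rho$ is $\xi/n^3$ up to a logarithmic factor. For a fixed model, a trial costs polylogarithmically many backups, although this cost is exponential in $H$ (Theorem 2).

Neither algorithm is told these sizes. If precision is required at all beliefs, the second algorithm attains, on each individual Goal-POMDP, the least exponent of $1/\xi$ that a point-based method could have (Corollary 1).

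## 2 Goal-POMDPs and Previous Algorithm

The model has finite sets of states $\mathcal S$, actions $\mathcal A$ and observations $\mathcal O$. The target is absorbing, free of cost, announced by its own observation, and reachable from every state. There are $n\ge2$ other states, in which every action costs at least $1$. Without loss of generality, the initial belief $b_0$ has no mass on the target.

We use unnormalized beliefs $x\in\mathbb R^n_+$ and write $|x|$ for the $\ell_1$-norm, $e_s$ for the unit vectors and $\mathbf 1$ for the all-ones vector. Inequalities, minima and positive parts of vectors are coordinatewise. Let $c_a$ be the cost vector of action $a$. Let $M_{a,o}(s',s)$ be the probability that $a$ moves $s$ to the non-target state $s'$ and produces observation $o$. The vectors $M_{a,o}x$ are the *children* of $x$. The Bellman operator is

$$
(BV)(x)=\min_a\Big[\langle c_a,x\rangle+\sum_o V(M_{a,o}x)\Big].
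$$

The optimal cost is an infimum of policy costs, each linear in $x$. It is therefore concave, positively homogeneous and monotone, and it satisfies $V^*=BV^*$.

Let $C<\infty$ be the largest expected cost of the uniform policy from a state. Then

$$
|x|\le V^*(x)\le H|x|,\qquad H\le C,\qquad c_a\le|\mathcal A|C\,\mathbf 1. \tag{1}
$$

The last inequality holds because the uniform policy plays $a$ with probability $1/|\mathcal A|$. We put $\gamma=1-1/H$ and $\Lambda=\ln(2n|\mathcal A|C/\xi)$.

**Goal-HSVI.** The algorithm of Horák et al. [2018] takes its first upper bound from the uniform policy and its first lower bound from the fast informed bound [Hauskrecht, 2000]. It performs backups along action-observation histories from $b_0$ and records exhausted histories in a closed list. Their Theorem 1 states that, for $\eta\in[0,1)$, cutting trials at depth $C(C-\eta\epsilon)/((1-\eta)\epsilon)$ gives termination with a gap of at most $\epsilon$ at $b_0$.

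## 3 Bounds and Their Size

The valid vectors and the valid points form the convex, upward closed sets

$$
\mathcal U=\{\alpha\ge0:\langle\alpha,x\rangle\ge V^*(x)\text{ for all }x\ge0\},\qquad
\mathcal L=\{y\ge0:V^*(y)\ge1\}.
$$

A belief $b$ with lower value $\theta>0$ is stored as $b/\theta\in\mathcal L$. Finite sets $\Gamma\subset\mathcal U$ and $\Upsilon\subset\mathcal L$ define $\overline V(x)=\min_{\alpha\in\Gamma}\langle\alpha,x\rangle$ and

$$
\begin{aligned}
\underline V(x)&=\max\Big\{\sum_{y\in\Upsilon}\lambda_y:\lambda\ge0,\ \sum_y\lambda_y y\le x\Big\}\\
&=\min\{\langle u,x\rangle:u\ge0,\ \langle u,y\rangle\ge1\text{ for all }y\in\Upsilon\}.
\end{aligned}\tag{2}
$$

This is the convex-hull interpolation of HSVI together with its dual linear program. We have $\underline V\le V^*\le\overline V$. The *relative gap* at $x\ne0$ is $r(x)=\overline V(x)/\underline V(x)-1$. Both of our algorithms start with the cost vector of the uniform policy in $\Gamma$ and with $\Upsilon=\{e_1,\dots,e_n\}$, so $r<C$ throughout.

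A *backup* at $x$ evaluates the Bellman formula from upper and lower values at the children of $x$. If vectors $\alpha_o\in\mathcal U$ attain the upper values, the backup also yields $c_a+\sum_oM_{a,o}^{\top}\alpha_o$, which lies in $\mathcal U$ because $V^*=BV^*$. We count backups and assume exact arithmetic.

We use three measures of the size of $V^*$.

- $K(\rho)$ is the least $|\Gamma|+|\Upsilon|$ for which $\overline V\le(1+\rho)\underline V$ everywhere.
- $K_\Gamma(\rho)$ is the least $|\Gamma|$ for which $\overline V\le(1+\rho)V^*$ everywhere.
- $N(\rho)$ is the least number of $(n-1)$-simplices of beliefs that cover all beliefs, such that on each of them $\ell\le V^*\le(1+\rho)\ell$ for some linear $\ell$.

All three are finite for $\rho>0$, as Section 6 shows. Clearly $K_\Gamma\le K$. For fixed $n$,

$$
N(\rho)=O\big(K_\Gamma(\rho)^{\lfloor n/2\rfloor}\big). \tag{3}
$$

Indeed, an $n$-dimensional polytope with $k$ facets has a triangulation with $O(k^{\lfloor n/2\rfloor})$ simplices [McMullen, 1970; Clarkson, 1988]. Apply this to the region between $0$ and $\overline V$ over the belief simplex, project its upper boundary, and take $\ell=\overline V/(1+\rho)$ on each piece.

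The first lemma is a relative form of the classical contraction argument for stochastic shortest paths [Bertsekas and Tsitsiklis, 1996].

**Lemma 1.** *If $r\le\Delta$ at all nonzero depth-$j$ descendants of $x$, then $B^j\overline V(x)\le(1+\gamma^j\Delta)B^j\underline V(x)$.*

*Proof.* The case $j=0$ is immediate. For $j>0$, let action $a$ attain $\theta=B^j\underline V(x)$, and write $\theta=\langle c_a,x\rangle+\theta'$. By (1), $\langle c_a,x\rangle\ge V^*(x)/H\ge\theta/H$, so $\theta'\le\gamma\theta$. Using $a$ for the upper bound and applying induction gives $B^j\overline V(x)\le\theta+\gamma^{j-1}\Delta\theta'\le(1+\gamma^j\Delta)\theta$. □

We do not assume that $V^*$ is Lipschitz continuous. The next lemma, which switches to the uniform policy as in [Chatterjee et al., 2016], replaces that property. For $0<\tau\le1/40$, define

$$
R=C+|\mathcal A|C\lceil C\ln(C/\tau)\rceil,\qquad \sigma=\frac{\tau}{nR}. \tag{4}
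$$

**Lemma 2.**

*(a) For each $x\ge0$, some $\alpha\in\mathcal U$ satisfies $\alpha\le R\mathbf 1$ and $\langle\alpha,x\rangle\le(1+\tau)V^*(x)$.*

*(b) If $\alpha\in\mathcal U$, then $(1+\tau)\min\{\alpha,R\mathbf 1\}\in\mathcal U$.*

*(c) Let $P$ be $\mathcal U$ or $\mathcal L$. If $p\in P$, $p'\ge0$ and $p'\ge p-\sigma\mathbf 1$, then $(1+3\tau)p'\in P$.*

*Proof.* From $x$, play minimizing actions of the Bellman equation for $j=\lceil C\ln(C/\tau)\rceil$ steps, with arbitrary actions at zero vectors. Then play uniformly. Each step pays at least a $1/H$ fraction of the remaining optimal cost. The sum of $V^*$ over the vectors reached at depth $j$ is therefore at most $\gamma^jV^*(x)\le\tau V^*(x)/C$, and so is their total mass. The first $j$ steps cost at most $V^*(x)$ and the rest at most $\tau V^*(x)$. By (1), the policy costs at most $R$ from every state. This proves (a), which implies

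$$
V^*(x+y)\le(1+\tau)V^*(x)+R|y|\qquad(x,y\ge0). \tag{5}
$$

For (b), split a nonnegative vector as $x+y$, where $y$ holds the coordinates with $\alpha_s>R$. Apply (5) and $V^*(x)\le\langle\alpha,x\rangle$.

For (c) with $P=\mathcal L$, (5) gives $1\le V^*(p'+\sigma\mathbf 1)\le(1+\tau)V^*(p')+\tau$, and $(1+\tau)/(1-\tau)\le1+3\tau$. With $P=\mathcal U$, we have $p\ge\mathbf 1$, so $p'\ge(1-\sigma)p\ge p/(1+3\tau)$. □

For $z\ge0$, let $h_P(z)=\inf_{p\in P}\langle z,p\rangle$. Lemma 2(a) gives $h_{\mathcal U}=V^*$. Hence the two sets form a blocking pair in the sense of Fulkerson [1971]:

$$
\mathcal L=\{z\ge0:h_{\mathcal U}(z)\ge1\},\qquad \mathcal U=\{z\ge0:h_{\mathcal L}(z)\ge1\}. \tag{6}
$$

## 4 Goal-HSVI and Simple Value Functions

No choice of cutoff or search heuristic lets Goal-HSVI take full advantage of a simple value function.

**Proposition 1.** *For each $d\ge1$, there is a Goal-POMDP with $n=8d$, two actions, $H=C=9d/2$, $K_\Gamma(0)=2$ and $K(0)\le2+n+n^2/4$ that has the following property. Suppose that a method starts from the fast informed bound, performs backups only at reachable beliefs and unit vectors, and uses sawtooth or convex-hull interpolation. For $\epsilon<1/(4d)$, it needs at least $(4n\epsilon)^{-n/24}$ backups to reach gap $\epsilon$ at $b_0$.*

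*Proof.* **The model.** A state $(z,i,u_1,u_2)$ consists of a position $i\in\{1,\dots,d\}$ and three bits. Action $a\in\{0,1\}$ costs $1$ if $a=z$ and $2$ otherwise. Put $L=3d$. Each step reaches the target with probability $1/L$, and nothing else is observed. Otherwise $z$ stays fixed and $i$ advances cyclically. When $i$ passes from $d$ to $1$, each of $u_1,u_2$ is independently overwritten by $a$ with probability $1/2$.

If $x^{(z)}$ denotes the mass of the states with bit $z$, then

$$
V^*(x)=L\big(|x|+\min\{x^{(0)},x^{(1)}\}\big).
$$

This is the minimum of two linear functions, and $H=C=3L/2$. It is represented exactly from below by the points $e_s/L$ and $(e_s+e_{s'})/(3L)$, where $s$ and $s'$ have different bits $z$. The fast informed bound is $\min_a\langle c_a+(L-1)\mathbf 1,x\rangle$.

For $t\in[0,1]^d$, let $b_t$ be the belief in which $z$ and $i$ are uniform and independent and, given them, $u_1,u_2$ are independent with mean $t_i$. The initial belief has $t=0$. Action $a$ maps $t$ to $((t_d+a)/2,t_1,\dots,t_{d-1})$. After $jd$ steps, every one of the $2^{jd}$ points of $2^{-j}\mathbb Z^d\cap[0,1)^d$ is therefore reachable.

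**A barrier for the lower bound.** Consider a run with fewer than $2^{jd}$ backups, and put $\omega=2^{-j-1}$. The open Euclidean balls of radius $\omega$ around these grid points are disjoint. Some grid point $t^*$ thus has distance at least $\omega$ from every $t$ at which a backup was made. Define

$$
\beta(z,i,u_1,u_2)=\frac{3L}2-\frac{\omega^2}d+(u_1-t_i^*)(u_2-t_i^*).
$$

Then $\beta\ge(3L/2-1/2)\mathbf 1\ge(L+1)\mathbf 1$, and

$$
\langle\beta,b_t\rangle=\frac{3L}2+\frac{\|t-t^*\|_2^2-\omega^2}{d}.
$$

Hence $\langle\beta,b\rangle\ge V^*(b)$ at every belief where a backup was made.

Let $W$ be the optimal cost when the agent may also stop at any time and pay $\beta$. It is concave and homogeneous, $W\le V^*$, and $W=\min\{\langle\beta,\cdot\rangle,BW\}$. Every plan costs at least $L$ per unit of mass, because $\beta\ge L\mathbf 1$ and $1+(1-1/L)L=L$. Consequently both $BW$ and $\langle\beta,\cdot\rangle$ dominate the fast informed bound, and so does $W$.

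At a belief $b$ used for a backup, $BW(b)\le V^*(b)\le\langle\beta,b\rangle$, so $BW(b)=W(b)$. Monotonicity of $B$ and concavity of $W$ now give $\underline V\le W$ throughout the run, by induction.

Steering to $b_{t^*}$ and stopping there shows that

$$
V^*(b_0)-W(b_0)\ge(1-1/L)^{jd}\,\frac{\omega^2}d\ge\frac{8^{-j}}{4d},
$$

since $(1-1/L)^d\ge1/2$. Take the largest $j$ with $8^{-j}>4d\epsilon$. At least $2^{jd}\ge(32d\epsilon)^{-d/3}$ backups are then necessary. □

*Solution:* Our algorithms also work at unreachable beliefs. In this example, $O(n^2)$ such beliefs determine the entire lower bound.

## 5 Output-Sensitive HSVI

Section 5.1 gives a simple algorithm that suits long horizons and few states. Section 5.2 makes the dependence on $K$ linear in every dimension. Each algorithm also has a *uniform mode*, in which $\xi\in(0,1]$ is given and the main loop runs until $r\le\xi$ at all beliefs.

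### 5.1 Basic Algorithm

Algorithm 1 differs from Goal-HSVI in two ways.

(1) *The backup is made where the relative gap is largest.* This is a two-sided, relative version of the selection rule of Cheng [1988]. On each linearity region of $\overline V$, the ratio $\overline V/\underline V$ is quasiconvex, so it is maximized at a vertex. For fixed $n$, selection therefore takes polynomially many evaluations of (2), and no backups.

(2) *New elements are rounded.* Lemma 2 makes them useful in a neighborhood of the selected belief. The Lipschitz envelope of Horák et al. [2017] serves a similar purpose in discounted games.

> **Algorithm 1.** Put $\tau=\min\{1,\epsilon/C\}/(40C)$, or $\tau=\xi/(40C)$ in uniform mode. Take $R,\sigma$ from (4). While $\overline V(b_0)-\underline V(b_0)>\epsilon$:
>
> 1. Choose a belief $b$ that maximizes $r$.
> 2. Perform a backup at $b$, obtaining $\theta=B\underline V(b)$ and $\alpha\in\mathcal U$ with $\langle\alpha,b\rangle=B\overline V(b)$.
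> 3. Add $\alpha'=(1+\tau)\min\{\alpha,R\mathbf 1\}$ to $\Gamma$.
> 4. Add $(1+3\tau)(b/\theta-\sigma\mathbf 1)^+$ to $\Upsilon$.

The proof counts beliefs on a logarithmic scale inside each simplex, an idea familiar from the Hilbert geometry of polytopes [Vernicos and Walsh, 2021].

**Theorem 1.** *Algorithm 1 keeps valid bounds and terminates with $\overline V(b_0)-\underline V(b_0)\le\epsilon$ after at most $N(\xi)\cdot O(H\Lambda)^{n+1}$ backups. For fixed $n$, this is*

$$
O\big(K_\Gamma(\xi)^{\lfloor n/2\rfloor}(H\Lambda)^{n+1}\big).
$$

*The same bounds hold in uniform mode.*

*Proof.* Validity follows from Lemma 2. While the loop runs, $\max r>\xi$. Also $\tau\le\xi/(40H)$ and $\ln(n/\sigma)=O(\Lambda)$.

Put $\lambda=1/(24H)$. Divide the run into phases. A phase starts with $\max r=\Delta>\xi$ and ends once $\max r\le(1-6\lambda)\Delta$. There are $O(H\Lambda)$ phases. Fix one of them.

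**One backup improves a neighborhood.** Consider a backup at $b$ and any $y\ge0$ with $|y-b|\le\sigma$. Since $R\sigma\le\tau$ and $\langle\alpha,b\rangle\ge1$, we have $\langle\alpha',y\rangle\le(1+\tau)^2\langle\alpha,b\rangle$. Since $\theta\ge1$, we have $y/\theta\ge(b/\theta-\sigma\mathbf 1)^+$, so afterwards $\underline V(y)\ge\theta/(1+3\tau)$. By Lemma 1, at all later times,

$$
\frac{\langle\alpha',y\rangle}{\underline V(y)}\le e^{5\tau}(1+\gamma\Delta)\le1+(1-12\lambda)\Delta. \tag{7}
$$

The last step uses $e^{5\tau}-1\le6\tau$ and $\Delta/(1+\Delta)\ge\xi/2$.

**Classes of beliefs.** Fix a cover that attains $N(\xi)$, and assign each belief to one simplex containing it. Call a barycentric coordinate *small* if it is below $\sigma/n$. Divide $[\sigma/n,1]$ into $O(H\Lambda)$ intervals whose endpoints have ratio at most $1+\lambda$. Two beliefs are in the same class if they are assigned to the same simplex and each coordinate is either small for both or in the same interval for both. There are $N(\xi)\cdot O(H\Lambda)^n$ classes. It remains to show that the phase selects at most one belief from each.

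Suppose that $b$ has been selected and that $x$ is in its class. Define $y$, in the cone over their simplex, by taking the small coordinates from $x$ and the others from $b$. Then $|y-b|\le\sigma$, and each barycentric coordinate of $x$ is between $1-\lambda$ and $1+\lambda$ times that of $y$.

Let $\ell$ be the linear function of this simplex, and put $\ell_0=\ell/(1+\Delta)$. On the cone,

$$
\frac{\underline V}{(1+\Delta)^2}\le\ell_0\le\underline V\le\langle\alpha',\cdot\rangle.
$$

In particular $\underline V-\ell_0\le2\Delta\underline V$. The functions $\langle\alpha',\cdot\rangle-\ell_0$ and $\underline V-\ell_0$ are nonnegative, concave and homogeneous on the cone. They are therefore monotone in the barycentric coordinates. Together with (7), this gives

$$
\begin{aligned}
\langle\alpha',x\rangle-\underline V(x)
&\le(1+\lambda)\big(\langle\alpha',y\rangle-\ell_0(y)\big)-(1-\lambda)\big(\underline V(y)-\ell_0(y)\big)\\
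&=(1+\lambda)\big(\langle\alpha',y\rangle-\underline V(y)\big)+2\lambda\big(\underline V(y)-\ell_0(y)\big)\\
&\le(1-7\lambda)\Delta\,\underline V(y).
\end{aligned}
$$

As $\underline V(x)\ge(1-\lambda)\underline V(y)$, we obtain $r(x)\le(1-6\lambda)\Delta$. Thus $x$ cannot be selected later in this phase. □

### 5.2 Extension: Linear Dependence in Every Dimension

The exponent $\lfloor n/2\rfloor$ arises because Algorithm 1 may visit every simplex of a triangulation. We now design trials that each recover one element of an unknown smallest pair $(\Gamma,\Upsilon)$. There are two ingredients.

(1) *A shallow lookahead serves as an oracle.* It either evaluates $V^*$ much more accurately than the current gap, or finds a belief with a larger gap.

(2) *A local search chooses the new elements.* Their convex hull captures an element of every sufficiently accurate representation of $V^*$.

**Queries.** Let $P$ be $\mathcal U$ or $\mathcal L$. A *$\rho$-query* to $P$ at $z\ge0$ asks for $p\in P$ and a number $\theta$ with

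$$
0\le\theta\le h_P(z),\qquad\langle z,p\rangle\le(1+\rho)\theta.
$$

A query with *threshold* $\Delta$ may instead be *interrupted*, in which case it returns a belief $b'$ with $r(b')\ge\Delta$.

**Lemma 3.** *Let $0<\rho\le\min\{1,\Delta\}$ and $D=\lceil H\ln(3\Delta/\rho)\rceil$. A $\rho$-query with threshold $\Delta$ to either set can be answered or interrupted using lookaheads of depth at most $D$ and $O(n^2\ln(2n/\rho)(|\mathcal A||\mathcal O|)^D)$ backups.*

*Proof.* Put $\rho'=\rho/3$. We first answer a $\rho'$-query to $\mathcal U$ at $z$. For $j=0,1,\dots$, inspect the depth-$j$ descendants of $z$. Interrupt if a nonzero one has relative gap at least $\Delta$. Otherwise, if $B^j\overline V(z)\le(1+\rho')B^j\underline V(z)$, return the backed-up vector and $\theta=B^j\underline V(z)$. By Lemma 1, this ends by depth $D$.

Now consider $\mathcal L$. If $z_s=0$ for some $s$, return $(e_s,0)$. Otherwise let $S=\{x\ge0:\langle z,x\rangle\le1\}$, so that $h_{\mathcal L}(z)=1/\max_SV^*$. In the coordinates $z_sx_s$, the set $S$ has volume $1/n!$ and lies in the unit ball. Run the central-cut ellipsoid method from that ball [Grötschel et al., 1988]. At a center outside $S$, cut with a violated constraint. At a center $x_j\in S$, make a $\rho'$-query to $\mathcal U$, obtaining $(\alpha_j,\theta_j)$, and keep the half-space $\langle\alpha_j,x-x_j\rangle\ge0$. After $O(n^2\ln(2n/\rho))$ steps, the ellipsoid has smaller volume than $\rho'S$.

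Let $W=\min_j\langle\alpha_j,\cdot\rangle\ge V^*$, let $x^*$ maximize $W$ on $S$, and let $\theta_i=\max_j\theta_j$. Some point $x'\in(1-\rho')x^*+\rho'S\subseteq S$ was cut off, necessarily by one of the $\alpha_j$. Therefore

$$
(1-\rho')W(x^*)\le W(x')\le\langle\alpha_j,x'\rangle<\langle\alpha_j,x_j\rangle\le(1+\rho')\theta_i .
$$

Hence $\max_SV^*\le(1+\rho)\theta_i$. Return $p=x_i/\theta_i$ and $\theta=1/((1+\rho)\theta_i)$. □

The depth depends only on the ratio $\Delta/\rho$. For a fixed model, this ratio will be logarithmic in $1/\epsilon$.

**Capturing an element.** Call a finite set $X\subset P$ a *$\rho$-net* if $\min_{v\in X}\langle z,v\rangle\le(1+\rho)h_P(z)$ for all $z\ge0$. These are the approximate convex Pareto sets of Diakonikolas and Yannakakis [2008]. For $0<\tau\le1/40$, take $\sigma$ from (4) and define

$$
\mu=\frac{\tau\sigma}8,\qquad m=2+2n\ln\frac6{\sigma\mu},\qquad t=\frac1{32n},\qquad\rho(\tau)=\frac{\tau t^2}{4m}. \tag{8}
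$$

The function $\rho(\tau)$ is increasing, and $m=\Theta(n\ln(n|\mathcal A|C/\tau))$. The procedure below exchanges basis vectors under a determinant potential, in the manner of the barycentric spanners of Awerbuch and Kleinberg [2004].

**Lemma 4.** *Let $P$ be $\mathcal U$ or $\mathcal L$, let $u\ge0$ satisfy $h_P(u)>0$, and let $\rho=\rho(\tau)$. There is a procedure* `capture`$(P,u,\tau)$ *that makes $O(n^3m)$ $\rho$-queries to the two sets. Unless interrupted, it returns $Y\subset P$ with $|Y|\le2n$ such that every $\rho$-net of $P$ contains an element $v$ with*

$$
\langle u,v\rangle\le e^{5\tau}h_P(u),\qquad e^{7\tau}v\in\operatorname{conv}Y+\mathbb R^n_+ . \tag{9}
$$

*Proof.* Let $Q$ be the other set of the pair. Write $h=h_P$ and $\tilde q=(1+\tau)q+\mu\mathbf 1$.

**State and potential.** The procedure keeps a point $p\in P$ and pairs $(z_k,\theta_k)$ for $k=0,\dots,n$, with $z_k\ge0$ and $0\le\theta_k\le h(z_k)$. The matrix $Z$ with rows $z_1,\dots,z_n$ is nonsingular. For $q\in P$, define

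$$
f_0(q)=\langle z_0,q\rangle-\theta_0,\qquad f_k(q)=\langle z_k,\tilde q\rangle-\theta_k\ \ (k\ge1),\qquad F=\sum_{k=0}^nf_k .
$$

On $P$, these functions satisfy

$$
f_0\ge0,\qquad f_k\ge\tau\theta_k+\mu|z_k|\quad(k\ge1). \tag{10}
$$

The function $F$ is affine with gradient $w=z_0+(1+\tau)\sum_{k\ge1}z_k$. The potential is $\Psi=F(p)-\ln|\det Z|$.

**Initialization.** Query $P$ at $u$, and call the returned number $\nu$. It is positive. Put $u'=u/\nu+\sigma\mathbf 1$, so that $h(u')\ge1$. By (6), $u'/h(u')\in Q$. Lemma 2(c) then gives $(1+3\tau)u/(\nu h(u'))\in Q$, that is,

$$
\nu h(u')\le(1+3\tau)h(u). \tag{11}
$$

Query $P$ at $u'$, obtaining $(p,\nu')$. For every $s$,

$$
\sigma p_s\le\langle u',p\rangle\le(1+\rho)^2(1+3\tau)\le2,
$$

so $\tilde p_s\le3/\sigma$. Set $\theta_0=m/\tau$ and $z_0=\theta_0u'/\nu'$. This pair never changes. For $k\ge1$, set $(z_k,\theta_k)=(e_k/\tilde p_k,0)$. Then $f_0(p)\le\rho\theta_0\le1$ and $f_k(p)=1$. The initial potential is therefore

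$$
\Psi_0\le1+n+n\ln(3/\sigma).
$$

**Moves.** Repeat the following two steps until neither changes the state.

- *Rescaling.* For each $k\ge1$ and $\zeta\in\{t,-t\}$, tentatively multiply $(z_k,\theta_k)$ by $1+\zeta$, and replace $p$ by the answer to a query to $P$ at the new gradient. Accept the first change that lowers $\Psi$ by at least $t^2$.
- *Exchange.* This step is used only if no rescaling is accepted. Let $d_1,\dots,d_n$ be the columns of $Z^{-1}$. Examine the $2n$ *test points* $y=\tilde p\pm d_k/2$. If $y_s<0$ for some $s$, put $(z,\theta)=(e_s,0)$. Otherwise query $Q$ at $y$, call the returned element $z$, and put $\theta=1$. At the first test point with $\langle z,y\rangle<\theta$, replace $(z_k,\theta_k)$ by $(z,\theta)/|\langle z,d_k\rangle|$.

**A bound on $F$.** By Hadamard's inequality, the AM–GM inequality and (10), $|\det Z|\le(F(p)/(\mu n))^n$. Using $\ln x\le x-1$ with $x=F(p)/(2n)$ gives $\Psi\ge F(p)/2+n-n\ln(2/\mu)$. Hence

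$$
\Psi_0-\Psi+F(p)/2\le m/2. \tag{12}
$$

Assume inductively that $\Psi\le\Psi_0$. Then $F(p)\le m$, and (10) gives

$$
h(w)\le\langle w,p\rangle\le F(p)+\sum_{k=0}^n\theta_k\le3m/\tau .
$$

A tentative gradient $w'$ satisfies $0\le w'\le(1+t)w$. By (8), both $\rho h(w)$ and $\rho h(w')$ are at most $t^2$. Thus each rescaling query minimizes $F+\zeta f_k$ over $P$ up to an additive error $t^2$.

**Near-minimizers are localized.** Suppose that all rescalings are rejected. For every $q\in P$, $k\ge1$ and $\zeta=\pm t$, we then have

$$
F(q)+\zeta f_k(q)+t^2-\ln(1+\zeta)>F(p)-t^2 .
$$

Since $\ln(1+\zeta)\ge\zeta-t^2$, using both signs yields

$$
F(q)\le F(p)+t^2\quad\Longrightarrow\quad|f_k(q)-1|<4t\ \text{ for all }k\ge1. \tag{13}
$$

**Termination.** In an exchange, $\theta\le h(z)\le\langle z,\tilde p\rangle$ by (6), while $\langle z,y\rangle<\theta$. Therefore

$$
0\le\langle z,\tilde p\rangle-\theta<|\langle z,d_k\rangle|/2 .
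$$

So the new pair is well defined and admissible, and it leaves $|\det Z|$ unchanged. The new value of $f_k(p)$ is below $1/2$. The old value exceeded $1-4t\ge7/8$, by (13). Every move thus lowers $\Psi$ by at least $t^2$, which completes the induction. By (12), there are at most $m/(2t^2)$ moves. Each round makes at most $4n$ queries, for a total of $O(n^3m)$.

**Output.** At termination, each test point $y$ is nonnegative and its query returned $\langle z,y\rangle\ge1$. Hence $h_Q(y)\ge1/(1+\rho)$, and $(1+\rho)y\in P$ by (6). Nonnegativity of both $\tilde p\pm d_k/2$ also gives $|(d_k)_s|\le2\tilde p_s$ and $y\le2\tilde p$.

For a vector $y$, let $y^\circ$ be obtained by zeroing the coordinates $s$ with $\tilde p_s<\sigma/4$. Return

$$
Y=\{(1+3\tau)(1+\rho)\,y^\circ: y\text{ a test point}\}.
$$

The zeroed coordinates of $(1+\rho)y$ are at most $\sigma$, so $Y\subset P$ by Lemma 2(c).

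**Verification of (9).** Given a $\rho$-net, choose $v$ in it with $\langle w,v\rangle\le(1+\rho)h(w)$. Then $F(v)\le F(p)+t^2\le2m$. By (10), $\langle z_0,v\rangle\le\theta_0+2m=(1+2\tau)\theta_0$, so $\langle u',v\rangle\le(1+2\tau)h(u')$. With (11),

$$
\langle u,v\rangle\le\nu\langle u',v\rangle\le(1+2\tau)(1+3\tau)h(u)\le e^{5\tau}h(u).
$$

Next, write $\tilde v=\tilde p+\sum_k\kappa_kd_k$, where $\kappa_k=f_k(v)-f_k(p)$. Applying (13) to $v$ and to $p$ gives $\sum_k|\kappa_k|\le8nt=1/4$. Thus $\tilde v$ lies in the convex hull of the test points, and $\tilde v\ge\tilde p/2$.

At a coordinate that is not zeroed, $\tilde v_s\ge\sigma/8=\mu/\tau$, so $(1-\tau)\tilde v_s\le(1+\tau)v_s$. Therefore $\tilde v^\circ\le(1+3\tau)v$. The hull of $Y$ contains the point $(1+3\tau)(1+\rho)\tilde v^\circ\le e^{7\tau}v$. □

**Trials.** Algorithm 2 combines the two lemmas. It needs no closed list and no prescribed cutoff, and it does not use the value of $H$.

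> **Algorithm 2.** While $\overline V(b_0)-\underline V(b_0)>\epsilon$, run the trial `explore`$(b_0)$. In uniform mode, start each trial at any belief with $r>\xi$.
>
> Procedure `explore`$(b)$:
>
> 1. Let $\delta$ be the largest integer power of $2$ with $\delta\le r(b)$. Put $\tau=\min\{\delta,1\}/40$.
> 2. Let $u$ attain the minimum in (2) at $b$.
> 3. Run `capture`$(\mathcal U,b,\tau)$ and `capture`$(\mathcal L,u,\tau)$, with threshold $2\delta$ in all queries.
> 4. If a query is interrupted at $b'$, discard both computations and continue the trial with `explore`$(b')$.
> 5. Otherwise add the two returned sets to $\Gamma$ and $\Upsilon$, respectively, and end the trial.

**Theorem 2.** *Let $\rho_*=\rho(\xi/80)=\Theta(\xi/(n^3\Lambda))$. Algorithm 2 keeps valid bounds and terminates with $\overline V(b_0)-\underline V(b_0)\le\epsilon$ after at most*

$$
\big(2+\log_2(1/\xi)\big)\,K(\rho_*)
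$$

*trials. Each trial adds at most $4n$ elements, uses lookaheads of depth $O(H\log(nC\Lambda))$, and performs at most*

$$
(nC\Lambda)^{O(H\log(|\mathcal A||\mathcal O|))}
$$

*backups. The same bounds hold in uniform mode.*

*Proof.* Since $\Upsilon$ contains the unit vectors, $u\ge\mathbf 1$ and $h_{\mathcal L}(u)\ge1/H>0$. Both calls therefore meet the hypothesis of Lemma 4, and the bounds remain valid.

**Cost of a trial.** A trial starts at a belief with $r>\xi$, so $\xi/2<\delta<C$ throughout. Each interruption at least doubles $\delta$. The trial thus makes $O(\Lambda)$ calls to `explore`, and the last one reaches line 5. By (8),

$$
\frac{2\delta}{\rho(\tau)}=O\big(\max\{\delta,1\}\,n^2m\big)=O(Cn^3\Lambda).
$$

Lemmas 3 and 4 now give the claims about a single trial.

**Reference nets.** Group the trials by the value of $\tau$ in their last call. There are at most $2+\log_2(1/\xi)$ values, all greater than $\xi/80$. Fix one, write $\rho=\rho(\tau)\ge\rho_*$, and choose a pair $(\Gamma^*,\Upsilon^*)$ that attains $K(\rho)$.

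The set $\Gamma^*$ is a $\rho$-net of $\mathcal U$, because $h_{\mathcal U}=V^*$. By (2), every $x\in\mathcal L$ dominates a nonnegative combination of $\Upsilon^*$ with total weight at least $1/(1+\rho)$. Taking inner products with any $z\ge0$ shows that $\Upsilon^*$ is a $\rho$-net of $\mathcal L$.

Call $v\in\Gamma^*$ *captured* if $e^{7\tau}v\in\operatorname{conv}\Gamma+\mathbb R^n_+$. Define this for $v\in\Upsilon^*$ in the same way, using $\Upsilon$. Captured elements stay captured. We show that each trial in the group captures a new one.

**Progress.** At the last belief $b$ of the trial,

$$
\overline V(b)/\underline V(b)\ge1+\min\{\delta,1\}>e^{24\tau}.
$$

At least one of the following cases therefore applies.

*Case 1: $\overline V(b)>e^{12\tau}V^*(b)$.* Lemma 4 supplies $v\in\Gamma^*$ that is captured after line 5. Before that line,

$$
\langle b,e^{7\tau}v\rangle\le e^{12\tau}V^*(b)<\min_{\alpha\in\Gamma}\langle b,\alpha\rangle,
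$$

so $v$ was not yet captured.

*Case 2: $V^*(b)>e^{12\tau}\underline V(b)$.* Since $b/V^*(b)\in\mathcal L$, we have $h_{\mathcal L}(u)\le\underline V(b)/V^*(b)<e^{-12\tau}$. Lemma 4 supplies $v\in\Upsilon^*$ that is captured after line 5. Before that line,

$$
\langle u,e^{7\tau}v\rangle<1\le\min_{y\in\Upsilon}\langle u,y\rangle,
$$

so again $v$ was not yet captured.

Each group thus contains at most $K(\rho)\le K(\rho_*)$ trials. □

## 6 Evaluation of the Bounds

We now fix the model and let the precision tend to zero. Constants in this section may depend on the model. Table 1 compares the guarantees.

| Method | Search depth | Backups |
|---|---|---|
| Goal-HSVI [Horák et al., 2018] | $O(1/\epsilon)$ | $\exp(O(1/\epsilon))$ |
| Full lookahead (Lemma 1) | $O(\log(1/\epsilon))$ | $(1/\epsilon)^{O(1)}$ |
| Algorithm 1 | $1$ | $O(N(\xi)\log^{n+1}(1/\epsilon))$ |
| Algorithm 2 | $O(\log\log(1/\epsilon))$ | $K(\rho_*)\log^{O(1)}(1/\epsilon)$ |

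Table 1: Upper bounds for a fixed model. Here $\xi=\Theta(\epsilon)$ and $\rho_*=\Theta(\epsilon/\log(1/\epsilon))$. Search depth is the length of the longest action-observation sequence examined.

Define the *representation exponent* of the model by

$$
d^*=\limsup_{\rho\to0}\frac{\ln K(\rho)}{\ln(1/\rho)}.
$$

By a *point-based method* we mean any procedure that keeps valid bounds of the form in Section 3, starts from $O(1)$ elements, and adds $O(1)$ elements per backup. It may choose its beliefs with full knowledge of $V^*$.

**Corollary 1.** *The following hold for every fixed Goal-POMDP.*

*(a) Algorithm 2 uses at most $(1/\xi)^{d^*+o(1)}$ backups in either mode, and $d^*\le(n-1)/2$.*

*(b) No point-based method reaches relative gap $\xi$ at all beliefs with $O(\xi^{-d})$ backups for any $d<d^*$.*

*(c) If $V^*$ is the minimum of finitely many linear functions, both algorithms use $\log^{O(1)}(1/\epsilon)$ backups.*

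*Proof.* The backup bound in (a) follows from Theorem 2 and $\rho_*=\xi^{1+o(1)}$.

To bound $d^*$, we use the theorem of Bronshteyn and Ivanov [1976]: for fixed $n$ and $0<\eta\le E$, a compact convex subset of $\mathbb R^n$ of diameter at most $E$ is within Hausdorff distance $\eta$ of a polytope with $O((E/\eta)^{(n-1)/2})$ vertices. Projecting the vertices onto the set changes only the constant, so we may take them in the set.

Apply this to $\mathcal U\cap[0,R]^n$ with $\eta=\tau$. By Lemma 2(a), the vertices give $\overline V(x)\le(1+\tau)V^*(x)+\tau|x|\le(1+2\tau)V^*(x)$.

For each set $J$ of coordinates, apply it with $\eta=\sigma$ to the set of $y\in[0,1]^n$ that are supported on $J$ and satisfy $(1+3\tau)y\in\mathcal L$. Put all vertices, multiplied by $1+3\tau$, into $\Upsilon$. Suppose that $V^*(x)=1$, and take $J=\{s:x_s>\sigma\}$. By Lemma 2(c), $(x-\sigma\mathbf 1)^+$ belongs to the set for $J$. The corresponding polytope therefore contains a point $y\le x$, and $\underline V(x)\ge1/(1+3\tau)$.

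By (4), $K(6\tau)=O((\log(1/\tau)/\tau)^{(n-1)/2})$. This proves (a), as well as the finiteness claimed in Section 3.

For (b), the method must end with at least $K(\xi)$ elements. For (c), $\mathcal L$ is a polyhedron with recession cone $\mathbb R^n_+$. Its vertices represent $V^*$ exactly in (2), so $K(0)$ is finite. Theorems 1 and 2 apply. □

The worst-case exponent $(n-1)/2$ is the classical one of convex approximation. The content of the corollary is that a single algorithm adapts to the exponent of each model. For $n\le3$, Theorem 1 gives more in uniform mode. It is within a factor $O((H\Lambda)^4)$ of $K(\xi)$ at the same precision, with an absolute constant. On the models of Proposition 1, part (c) gives an exponential separation from Goal-HSVI as a function of $\log(1/\epsilon)$.

The optimality in (b) concerns precision at all beliefs. At a single $b_0$, a search confined to a small reachable set can be cheaper than our bounds. Running it alongside our algorithms gives the best of the guarantees, up to a constant factor. We have not implemented the algorithms and make no claim about their practical speed.

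## 7 Conclusions

The convergence guarantee of Goal-HSVI can be strengthened, under the same assumptions, to a bound in terms of the smallest approximate representation of the optimal value function. For methods of the HSVI type, this requires working beyond the reachable beliefs. One of our algorithms has polynomial dependence on the horizon for a fixed number of states. The other has linear dependence on the representation size in every dimension, at a slightly finer precision and with exponential dependence on the horizon. We leave open whether, for fixed $n\ge4$, one algorithm can have both properties.

## References

[Asadi et al., 2025] A. Asadi, K. Chatterjee, D. Lurie, and R. Saona. Revealing POMDPs: Qualitative and quantitative analysis for parity objectives. arXiv:2511.13134, 2025.

[Awerbuch and Kleinberg, 2004] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In *STOC*, 2004.

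[Bertsekas and Tsitsiklis, 1996] D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[Bronshteyn and Ivanov, 1976] E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1976.

[Chatterjee et al., 2016] K. Chatterjee, M. Chmelík, R. Gupta, and A. Kanodia. Optimal cost almost-sure reachability in POMDPs. *Artificial Intelligence*, 234:26–48, 2016.

[Cheng, 1988] H.-T. Cheng. *Algorithms for Partially Observable Markov Decision Processes*. PhD thesis, University of British Columbia, 1988.

[Clarkson, 1988] K. L. Clarkson. A randomized algorithm for closest-point queries. *SIAM Journal on Computing*, 17, 1988.

[Clarkson, 1993] K. L. Clarkson. Algorithms for polytope covering and approximation. In *WADS*, 1993.

[Daskalakis et al., 2013] C. Daskalakis, I. Diakonikolas, and M. Yannakakis. How good is the Chord algorithm? arXiv:1309.7084, 2013.

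[Diakonikolas and Yannakakis, 2008] I. Diakonikolas and M. Yannakakis. Succinct approximate convex Pareto curves. In *SODA*, 2008.

[Fulkerson, 1971] D. R. Fulkerson. Blocking and anti-blocking pairs of polyhedra. *Mathematical Programming*, 1, 1971.

[Grötschel et al., 1988] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Hauskrecht, 2000] M. Hauskrecht. Value-function approximations for partially observable Markov decision processes. *JAIR*, 13:33–94, 2000.

[Horák et al., 2017] K. Horák, B. Bošanský, and M. Pěchouček. Heuristic search value iteration for one-sided partially observable stochastic games. In *AAAI*, 2017.

[Horák et al., 2018] K. Horák, B. Bošanský, and K. Chatterjee. Goal-HSVI: Heuristic search value iteration for Goal-POMDPs. In *IJCAI*, 2018.

[Hsu et al., 2007] D. Hsu, W. S. Lee, and N. Rong. What makes some POMDP problems easy to approximate? In *NIPS*, pages 689–696, 2007.

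[Kaelbling et al., 1998] L. P. Kaelbling, M. L. Littman, and A. R. Cassandra. Planning and acting in partially observable stochastic domains. *Artificial Intelligence*, 101, 1998.

[Lovejoy, 1991] W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 39, 1991.

[McMullen, 1970] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17, 1970.

[Smith and Simmons, 2004] T. Smith and R. Simmons. Heuristic search value iteration for POMDPs. In *UAI*, pages 520–527, 2004.

[Tomášek et al., 2021] P. Tomášek, K. Horák, A. Aradhye, B. Bošanský, and K. Chatterjee. Solving partially observable stochastic shortest-path games. In *IJCAI*, pages 4182–4189, 2021.

[Vernicos and Walsh, 2021] C. Vernicos and C. Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. *Annales scientifiques de l'École normale supérieure*, 54, 2021.

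[Zhang et al., 2014] Z. Zhang, D. Hsu, and W. S. Lee. Covering number for efficient heuristic-based POMDP planning. In *ICML*, 2014.
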